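# The Loss Spectrum of Online Learning with an Almost Perfect Expert

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster is advised by $n$ experts, one of which makes at most $b=o(\log n)$ mistakes. Brânzei and Peres showed that multiclass prediction then costs $(1+o(1))\log_4 n$ expected mistakes, as binary prediction does. We determine how far this extends when an outcome may have several correct answers. Every finite problem with zero-one loss costs $(c+o(1))\ln n$ for some constant $c$. The bound $\log_4 n$ holds exactly when the sets of correct answers have Helly number two, and every other nontrivial problem has $c\ge 1/\ln(27/8)$. The possible constants have a second gap, which contains $(6/7,\,1/\ln(256/81))$. We also construct problems whose constants are dense in an interval above each of the two gaps, and in all of $[0.897,1]$.

## 1 Introduction

Consider a forecaster who must choose a route to work every morning. She asks $n$ experts, picks a route, and later learns the state of the traffic. She makes a mistake if her route gets her there late. She knows that some expert will make at most $b$ mistakes, and she wants to minimize her expected number of mistakes when an adversary controls both the advice and the traffic. Unlike in classification, several answers may be correct on the same day.

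This is an instance of prediction with expert advice [LW94, V90], and its two extreme cases are well understood. For binary prediction with small $b$, the leading term of the optimal loss is $\log_4 n\approx0.721\ln n$ [CFH+97]. In the hedge setting, any set of experts may err and the forecaster has to follow one of them. There the leading term is $\ln n$ [FS97, AWY08].

Brânzei and Peres [BP19] studied multiclass prediction as a problem lying between these two, and found that it sits at the binary end. For $b$ up to a small multiple of $\log n$, its optimal loss is
$$\log_4 n+b\log_4\frac{\log_2 n}{b}+O(b+1)$$
for any number of labels. We ask which other problems obey this bound, and what lies between $\log_4n$ and $\ln n$.

### 1.1 Our Results

A *game* $G$ consists of a finite set of actions, a finite set $Y$ of outcomes, and a nonempty set of correct actions for each outcome. We assume that no action is correct for all outcomes. Let $\ell_G(n,b)$ be the minimax expected number of mistakes. The form of the bound in [BP19] persists in every game.

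**Theorem 1 (Leading Constant).** *Every game $G$ has a constant $c(G)\in(0,1]$ such that, for $n\ge2$ and $0\le b\le(\ln n)/2$,*
$$\ell_G(n,b)=c(G)\left(\ln n+b\ln\frac{\ln n}{b}\right)+O(b+1).$$
*The implied constant depends only on $G$, and the second summand is read as zero for $b=0$.*

Our main result describes the values that $c(G)$ can take. A *conflict* is a minimal set of outcomes with no common correct action. The *Helly number* of $G$ is the largest size of a conflict. Let $c_h^*$ be the supremum of $c(G)$ over games with Helly number $h$, and put
$$c_h=\frac1{h\ln\frac h{h-1}},\qquad c_2\approx0.7213,\quad c_3\approx0.8221,\quad c_4\approx0.8690,\quad c_5\approx0.8963 .$$

**Theorem 2 (Spectrum).** *The closure of the set of all constants $c(G)$ is*
$$\{c_2\}\ \cup\ [c_3,c_3^*]\ \cup\ [c_4,c_4^*]\ \cup\ [c_5,1],\qquad\text{where}\quad c_3<c_3^*\le\tfrac67<c_4<c_4^* .$$
*Moreover, $c(G)=c_2$ if and only if $G$ has Helly number two.*

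For example, a game that can be learned with $0.82\ln n$ mistakes from a perfect expert can be learned with $\log_4n$. A game that can be learned with $0.869\ln n$ can be learned with $\frac67\ln n$. We do not determine $c_3^*$ or $c_4^*$, nor whether the last two intervals meet.

Since $c_h$ increases to $1$, Theorem 2 follows from the next three theorems.

**Theorem 3 (Lower Bounds).**

1. *Every game with Helly number $h$ has $c(G)\ge c_h$.*
2. *$c_h^*>c_h$ for every $h\ge3$.*
3. *$1/c_h^*\le1+1/\lfloor h^2/4\rfloor$ for every $h\ge2$.*
4. *$c_h^*>c_{h+1}$ for every $h\ge5$.*

**Theorem 4 (Interpolation).** *The constants of games with Helly number $h$ are dense in $[c_h,c_h^*]$.*

**Theorem 5 (Upper Bounds).** *Let $G$ have Helly number $h$.*

1. *If $h=2$, then $c(G)=c_2$. Moreover, for all $n$, $b$ and $\beta\in(0,1)$, with $k=\lfloor\log_2n\rfloor$,*
$$\ell_G(n,b)\le\frac{\ln n+b\ln(1/\beta)}{2\ln\frac2{1+\beta}}\qquad\text{and}\qquad\ell_G(n,0)=\frac12\Big(k-1+\frac n{2^k}\Big).$$
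2. *If $h=3$, then $c(G)\le6/7$.*
3. *For every $h$, we have $1/c(G)\ge1+1/(h^2+h)$.*

The inequality in Theorem 5(1) is the one from which [BP19] derive both of their upper bounds, and the equality is their formula for a perfect expert. These results therefore hold unchanged for Helly number two. For every other game, the true leading term is more than 13% larger.

For a general game with Helly number $h$, the best previous bounds we know are $c_h\le c(G)\le1$. The first comes from playing uniformly on a conflict and the second from multiplicative weights. Our results show that the first is tight for all such games only when $h=2$, and that the second is never tight. Quantitatively, $1-c_h\sim1/(2h)$, whereas $1-c_h^*=\Theta(1/h^2)$.

### 1.2 Further Related Work

Vovk [V98] characterized, for a general loss function, the achievable guarantees that are linear in $\ln n$ and in the loss of the best expert. Our $c(G)$ is the coefficient of $\ln n$ in his variational formula at infinite learning rate. The leading term in Theorem 1 is thus essentially his, and our proof uses the same tools: exponential weights and independent random experts. Our contribution concerns the values of this coefficient.

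Raman, Subedi and Tewari [RST24] studied online learning with set-valued feedback for general hypothesis classes. They showed that a finite Helly number makes deterministic and randomized learnability equivalent in the realizable case. Related models include list prediction [MSTY23] and hypotheses with several correct labels [PMB26]. These works characterize learnability by combinatorial dimensions. For binary prediction, Filmus, Hanneke, Mehalel and Moran [FHMM23] determined the optimal loss up to lower-order terms for all $n$ and $b$.

## 2 Preliminaries

In each round every expert recommends an action, and the forecaster chooses a distribution over actions. The adversary then reveals an outcome, and the forecaster pays the probability that her action is incorrect. The adversary may play any finite number of rounds, provided that some expert makes at most $b$ mistakes. The minimax total payment is $\ell_G(n,b)$.

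**Definition 1 (Cover).** A *cover* is a set of outcomes that meets every conflict. The *marginals* of a random cover $C$ are $t_y=\Pr[y\in C]$.

A set $C$ is a cover exactly when some action is correct on all of $Y\setminus C$. Adding dominated actions does not change $\ell_G$. We therefore identify actions with covers, where the action $C$ errs on $y$ if $y\in C$.

Conversely, take a hypergraph with at least one edge, all of whose edges have at least two vertices. It defines a game whose outcomes are the vertices and whose actions are the vertex covers. The conflicts are the minimal edges.

Write $L(t)=-\ln(1-t)$ and $\Lambda(t)=L(t)/t=1+t/2+t^2/3+\cdots$. Then $1/c_h=\Lambda(1/h)$, and
$$1+\frac t2<\Lambda(t)\le1+\frac t{2(1-t)}\qquad(0<t<1).\tag{1}$$

**Definition 2 (Constant of a Game).** A *$c$-response* to a random cover with marginals $t_y$ is a random cover $C'$ with $\Pr[y\in C']\le c\,L(t_y)$ whenever $t_y<1$. We define $c(G)$ as the least $c\ge0$ for which every random cover has a $c$-response.

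Every random cover is a $1$-response to itself, so $c(G)\le1$. The definition also applies to a hypergraph with no edges, where it gives $0$.

**Example 1.** Multiclass prediction has Helly number two. So does predicting a number to within a tolerance, and more generally any game whose sets of correct actions are intervals, axis-parallel boxes, or subtrees of a tree.

**Example 2.** Suppose the experts and the forecaster each submit a list of $k$ guesses out of $d>k$ labels. The Helly number is $h=k+1$. We claim that $c(G)\le c_h$, so that equality holds by Theorem 3(1). For instance, two guesses cost $\log_{27/8}n+O(1)$ mistakes with a perfect expert.

To see this, let $q_y=\min\{1,c_hL(t_y)\}$. A random list containing each $y$ with probability at least $1-q_y$ exists if $\sum_y(1-q_y)\le k$. Suppose that $a$ labels have $q_y<1$, where we may assume $a>k$. Their marginals $t_y$ average at least $1-k/a\ge1/h$. By convexity, their values $q_y$ sum to at least $a\,c_hL(1-k/a)\ge a-k$, as needed.

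## 3 Properties of the Optimal Loss

For nonnegative weights $\mu$ on $Y$, let $\tau(\mu)$ be the least weight of a cover. Let
$$H(\mu)=\min\sum_y\mu_yL(t_y),$$
where the minimum is over random covers and $0\cdot\infty=0$. For a probability vector $\mu$, this is the hypergraph entropy of Körner and Marton [KM88]. The minimum is attained, by compactness and lower semicontinuity. It is finite because every outcome has a correct action, and $H\ge\tau$ because $L(t)\ge t$.

**Lemma 1.** *$c(G)=\max\{\tau(\mu)/H(\mu):\tau(\mu)>0\}$.*

*Proof.* By the minimax theorem, a random cover has a $c$-response if and only if $\tau(\mu)\le c\sum_y\mu_yL(t_y)$ for all $\mu$ supported on $\{y:t_y<1\}$. Hence $c(G)=\sup\tau/H$.

The nonnegative orthant is a finite union of polyhedral cones on each of which $\tau$ is linear. The function $H$ is homogeneous and superadditive. So $\tau\le cH$ holds everywhere once it holds at the finitely many generators of these cones, and the supremum is attained. ∎

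*Proof of Theorem 3(1).* Let $e$ be a conflict of size $h$ and let $\mu$ be its indicator, so that $\tau(\mu)\ge1$. By minimality, $(Y\setminus e)\cup\{y\}$ is a cover for each $y\in e$. Choosing $y$ uniformly gives $H(\mu)\le hL(1/h)=1/c_h$. ∎

*Proof of Theorem 1.* Write $c=c(G)$.

**Upper bound.** Let $\beta=b/\ln n\le1/2$, and give weight $\beta^i$ to an expert with $i$ mistakes, where $0^0=1$. The advice of an expert drawn according to these weights is a random cover. The forecaster plays a $c$-response to it.

Outcome $y$ multiplies the total weight by $1-(1-\beta)t_y$. The total weight starts at $n$ and stays at least $\beta^b$, so
$$\sum_{\text{rounds}}L\big((1-\beta)t_y\big)\le\ln n+b\ln(1/\beta).\tag{2}$$
For $t\le3/4$,
$$L(t)-L((1-\beta)t)=\ln\Big(1+\frac{\beta t}{1-t}\Big)\le4\beta t\le8\beta\,L((1-\beta)t).$$
Since $cL(3/4)\ge c_2\ln4=1$, monotonicity gives $\min\{1,cL(t)\}\le c(1+8\beta)L((1-\beta)t)$ for all $t$. By (2), the loss is at most $c(\ln n+b\ln(1/\beta))+11b$.

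**Lower bound.** Take a probability vector $\mu$ that attains the maximum in Lemma 1, and a random cover $C$ that attains $H(\mu)$. In each round, every expert recommends an independent copy of $C$, and the outcome is drawn independently from $\mu$.

Let $T$ be the first round after which all experts have more than $b$ mistakes. It is a stopping time with finite mean. Let $S_m$ be the sum of $L(t_y)$ over the first $m$ outcomes. Given the past and the current advice, each round costs at least $\tau(\mu)$ in expectation. The first $T-1$ rounds form a legal play, so Wald's identity gives
$$\ell_G(n,b)\ge\tau(\mu)\,\mathbb ET-1=c\,\mathbb ES_T-1.\tag{3}$$

On the support of $\mu$, let $K$ be the largest value of $L(t_y)$ and $\delta$ the smallest positive value of $t_y$. Fix $z>0$, condition on all outcomes, and let $m$ be the first time that $S_m\ge z$. Then $S_m\le z+K$, and $r\ge z/K$ of the first $m$ outcomes have $t_y\ge\delta$. Each expert independently makes at most $b$ mistakes in these $m$ rounds with probability at least
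$$e^{-S_m}\sum_{i\le b}\binom ri\delta^i\ \ge\ p(z):=e^{-z-K}\max\Big\{1,\Big(\frac{\delta z}{Kb}\Big)^b\Big\}.$$
Here we used $\sum_{i\le b}\binom ri\ge(r/b)^b$, and powers with exponent $b=0$ are read as $1$. Since $S_T<z$ implies $T<m$, we get $\Pr[S_T<z]\le e^{-np(z)}$.

Put $z_0=\ln n+b\ln\frac{\delta\ln n}{2Kb}-K$. We have $np(z)\ge e^{-K}\sqrt n$ for $z\le(\ln n)/2$, and $np(z)\ge e^{z_0-z}$ for larger $z$. If $z_0>0$, integrating over $0<z<z_0$ gives
$$\mathbb ES_T\ge z_0-\frac{\ln n}2\exp(-e^{-K}\sqrt n)-\int_0^\infty\exp(-e^u)\,du=z_0-O(1).$$
This is trivial if $z_0\le0$. Substituting in (3) completes the proof. ∎

## 4 Lower Bounds

Our three hard examples share one construction. Let $\mathcal F$ be a family of nonempty proper subsets of $[N]$, some $h$ of which partition $[N]$. The game $G(\mathcal F,h)$ has outcome set $\mathcal F$. Its edges are the collections of at most $h$ sets with union $[N]$, so its Helly number is $h$.

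For each $i\in[N]$, the *star* $\{S\in\mathcal F:i\in S\}$ is a cover. A uniformly random star has marginals $t_S=|S|/N$, so
$$H(\mu)\le\sum_{S\in\mathcal F}\mu_S\,L(|S|/N).\tag{4}$$

The first example uses the equality case of the Erdős–Ko–Rado theorem [EKR61, HM67]: if $N>2m$, then an intersecting family of $\binom{N-1}{m-1}$ subsets of $[N]$ of size $m$ consists of all $m$-sets through one point.

*Proof of Theorem 3(2).* Fix $h\ge3$ and let $N=hm$ with $m$ large. Let $\mathcal F$ consist of all sets of size $m-1$, $m$ or $m+1$. Put $g=c_hL$. Then $g(1/h)=1/h$, and $g'(1/h)>1$ by strict convexity. Suppose that the random star has a $c_h$-response $C'$.

Every partition of $[N]$ into $m$-sets has at least one part in $C'$, and at most $hg(1/h)=1$ in expectation. So almost surely every such partition has exactly one part in $C'$. The $m$-sets in $C'$ then form an intersecting family. By averaging over partitions, it contains a $1/h=m/N$ fraction of all $m$-sets. It therefore consists of all $m$-sets through some point $I$.

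Independently of $C'$, draw a uniform partition $(S_-,S_+,S_3,\dots,S_h)$ with part sizes $m-1,m+1,m,\dots,m$. Let $X\ge1$ be the number of its parts in $C'$. Then
$$\mathbb EX\le g\Big(\frac1h-\frac1N\Big)+g\Big(\frac1h+\frac1N\Big)+\frac{h-2}h=1+O(N^{-2}),$$
so $\Pr[X\ge2]=O(N^{-2})$.

Condition on $C'$ and $S_+$, and suppose that $S_+\in C'$ and $I\notin S_+$. With probability $\frac{(h-2)m}{(h-1)m-1}\ge\frac12$, the point $I$ lies in one of $S_3,\dots,S_h$, and then $X\ge2$. Consequently
$$\Pr[S_+\in C']\le\Pr[I\in S_+]+2\Pr[X\ge2]=\frac1h+\frac1N+O(N^{-2}).$$
Using this in place of $g(1/h+1/N)$ gives
$$1\le\mathbb EX\le1-\frac{g'(1/h)-1}N+O(N^{-2}),$$
which is false for large $m$. Hence $c(G(\mathcal F,h))>c_h$. ∎

In the second example, the outcomes eliminate experts at many different scales.

*Proof of Theorem 3(3).* Let $k=\lceil h/2\rceil+1$, $s=h-k$ and $N=k2^s$. Divide $[N]$ into $k$ equal blocks and halve each block recursively down to singletons. Let $\mathcal F$ consist of all the resulting sets, and let $\mu\equiv1$.

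Every cover contains at least $s+1$ sets. To see this, start from the partition into $k$ blocks and repeatedly replace a part that belongs to the cover by its two halves. After $j\le s$ replacements there are $k+j\le h$ parts, so one of them belongs to the cover. If $j<s$, that part can be halved again. This finds $s+1$ distinct sets, so $\tau(\mu)\ge s+1$.

By (4) and (1),
$$H(\mu)\le\sum_{j=0}^s\Lambda\Big(\frac1{k2^j}\Big)\le s+1+\frac1{k-1}.$$
Lemma 1 gives $1/c_h^*\le1+\frac1{(s+1)(k-1)}=1+1/\lfloor h^2/4\rfloor$. ∎

The third example uses a theorem of Frankl [F17]: if $N\ge3s+2$, then a family of triples in $[N]$ with no $s+1$ pairwise disjoint members has size at most $\max\{\binom{3s+2}3,\binom N3-\binom{N-s}3\}$.

*Proof of Theorem 3(4).* For $h\ge9$ we have $\lfloor h^2/4\rfloor\ge2(h+1)$, so the claim follows from Theorem 3(3) and (1).

For $5\le h\le8$, let $N=3h-2$ and let $\mathcal F$ consist of all singletons and triples. Put
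$$D=\binom{N-1}2,\qquad w=\min\Big\{(N-2)^2,\binom{2h}3\Big\}.$$
Give weight $1$ to each triple and weight $w-D>0$ to each singleton. We claim that every minimal cover $C$ has weight at least $w$.

- Suppose $C$ contains no singleton. Any $h-1$ disjoint triples form an edge together with the remaining singleton, so one of these triples lies in $C$. Apply Frankl's theorem with $s=h-2$ to the triples outside $C$. Since $\binom N3-\binom{N-2}3=(N-2)^2$, the cover contains at least $w$ triples.
- Suppose $\{i\}\in C$. By minimality, some edge meets $C$ only in $\{i\}$. Replacing $\{i\}$ in this edge by any triple through $i$ gives another edge. So $C$ contains all $D$ triples through $i$, and its weight is at least $(w-D)+D=w$.

Lemma 1 and (4) now give
$$\frac1{c_h^*}\le\frac{D\,\Lambda(3/N)+(w-D)\,\Lambda(1/N)}{w}.$$
The table shows that this is less than $1/c_{h+1}$ in each case.

| $h$ | $N$ | $D$ | $w$ | bound, rounded up | $1/c_{h+1}$, rounded down |
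|---|---|---|---|---|---|
| 5 | 13 | 66 | 120 | 1.0936 | 1.0939 |
| 6 | 16 | 105 | 196 | 1.0727 | 1.0790 |
| 7 | 19 | 153 | 289 | 1.0597 | 1.0682 |
| 8 | 22 | 210 | 400 | 1.0506 | 1.0600 |

∎

## 5 Interpolation Theorem

We would like to start from a hard game and delete outcomes one at a time. In general, one deletion can change the constant a great deal. We show that this cannot happen above $c_h$ if the game has no short cycles, and that short cycles can be removed from a hard game at little cost.

In this section, all edges have between $2$ and $h$ vertices. A *cycle* of length $j\ge2$ consists of distinct vertices $y_1,\dots,y_j$ and distinct edges $e_1,\dots,e_j$ with $y_i,y_{i+1}\in e_i$, where indices are taken modulo $j$. The hypergraph $G-v$ is obtained by deleting $v$ and all edges that contain it.

**Lemma 2.** *If $G$ has no cycles, then $c(G)\le c_h$.*

*Proof.* Given a random cover, put $q_y=\min\{1,c_hL(t_y)\}$. Every edge $e$ satisfies $\sum_{y\in e}t_y\ge1$. Padding this sum with zeros to $h$ terms and using convexity gives $\sum_{y\in e}L(t_y)\ge hL(1/h)$. Hence $\sum_{y\in e}q_y\ge1$.

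Lay arcs of lengths $q_y$, for $y\in e$, consecutively around a circle of circumference $1$. The arcs containing a uniform point define a random nonempty subset of $e$ with marginals $q_y$.

Since there are no cycles, the edges can be ordered so that each shares at most one vertex with the union of its predecessors. Sample the subsets in this order, each conditioned on the status of the shared vertex. Every edge keeps its distribution, so the result is a cover with marginals at most $q_y$. ∎

The next proof cuts along a random distance layer, as in Baker's technique [B94].

**Lemma 3.** *Let $R\ge1$ be an integer. If $G$ has no cycle of length at most $2R+1$, then for every vertex $v$,*
$$c(G)\le\max\{c_h,\,c(G-v)\}+2/R.$$

*Proof.* Call two vertices adjacent if they share an edge, and let $\rho(y)$ be the distance from $v$ to $y$. Let $B$ be the hypergraph induced on $\{\rho\le R\}$. In the vertex–edge incidence graph of $B$, every node is within distance $2R+1$ of $v$. If that graph had a cycle, it would have one of length at most $4R+3$, and $G$ would have a cycle of length at most $2R+1$. So $B$ has no cycles.

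A random cover $C$ of $G$ restricts to random covers of $B$ and of $G-v$. Take a $c_h$-response $C_{\rm in}$ to the first, using Lemma 2, and a $c(G-v)$-response $C_{\rm out}$ to the second. Independently choose $j$ uniformly from $\{0,\dots,R-1\}$, and set
$$C'=\big(C_{\rm in}\cap\{\rho\le j\}\big)\cup\big(C_{\rm out}\cap\{\rho>j\}\big)\cup\big(C\cap\{j\le\rho\le j+1\}\big).$$
Every edge lies within one of the three regions, so $C'$ is a cover. The first two sets together contain $y$ with probability at most $\max\{c_h,c(G-v)\}L(t_y)$. The third contains it with probability at most $2t_y/R\le(2/R)L(t_y)$. ∎

To remove short cycles we use the random construction of Erdős and Hajnal [EH66].

**Lemma 4.** *For every game $G$ with Helly number $h$, every $\varepsilon>0$ and every $R$, there is a hypergraph $G'$ with no cycle of length at most $2R+1$ and with $c(G')\ge c(G)-\varepsilon$.*

*Proof.* Fix a small $\delta>0$ and let $M\to\infty$. Replace each outcome $y$ by a fiber $\{y\}\times[M]$. For each conflict $e$, consider the sets with one vertex in each fiber over $e$. Make each of them an edge independently with probability $h\delta^{-h}M^{1-|e|}$. With probability tending to one, the following two properties hold.

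(a) For every conflict $e$ and every choice of at least $\delta M$ vertices from each fiber over $e$, the chosen vertices contain an edge. Indeed, there are $O(2^{hM})$ choices, and each fails with probability at most $e^{-hM}$.

(b) There are at most $\sqrt M$ cycles of length at most $2R+1$. Indeed, the expected number of edges through two given vertices is $O(1/M)$, so the expected number of cycles of each fixed length is $O(1)$.

Fix such a hypergraph. Delete a set $Z$ of at most $\sqrt M$ vertices, one from each short cycle, to obtain $G'$.

Let $\mu$ attain the maximum in Lemma 1 for $G$, and put $\mu'_{(y,i)}=\mu_y/M$. Random covers of $G$ lift to $G'$ with the same marginals, so $H(\mu')\le H(\mu)$.

If $C'$ is a cover of $G'$, then $C'\cup Z$ meets every sampled edge. By (a), the outcomes whose fibers have more than $(1-\delta)M$ vertices in $C'\cup Z$ form a cover of $G$. Hence $\tau(\mu')\ge(1-\delta)\tau(\mu)-O(M^{-1/2})$. Lemma 1 completes the proof. ∎

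*Proof of Theorem 4.* A single edge of size $h$ has constant $c_h$, by Theorem 3(1) and Lemma 2.

Now let $c_h<x<c_h^*$ and fix $R$. Lemma 4 gives a hypergraph with constant above $x$ and no cycle of length at most $2R+1$. Delete its vertices one at a time until no edges remain. Let $G''$ be the last hypergraph in this sequence whose constant is at least $x$. By Lemma 3,
$$x\le c(G'')\le x+2/R.$$
Add a disjoint edge of size $h$ to make the Helly number exactly $h$. This leaves the constant unchanged, since by Definition 2 the constant of a disjoint union is the larger of the two constants. Finally, let $R\to\infty$. ∎

## 6 Algorithm and Upper Bounds

The forecaster starts from the advice of a random expert and modifies it. She corrects it on outcomes where few experts err, and in exchange she concedes outcomes where many err.

Let $G$ have Helly number $h$, and let $C$ be a random cover with marginals $t_y$. Put $C_0=C$, and for $0<\theta\le1/h$ put
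$$C_\theta=\{y\in C:t_y\ge\theta\}\ \cup\ \Big\{y\in Y:t_y>\frac{1-\theta}{h-1}\Big\}.$$

> **Random Threshold Forecaster**
>
> *Input:* weights on the experts, their current advice, and a distribution function $F$ on $[0,1/h]$.
>
> 1. Let $C$ be the advice of an expert drawn according to the weights.
> 2. Draw $\theta$ from $F$, independently of $C$.
> 3. Play an action that is correct on every outcome outside $C_\theta$.

**Lemma 5.** *The set $C_\theta$ is a cover. An outcome $y$ with $t_y=t$ satisfies*
$$\Pr[y\in C_\theta]=\begin{cases}t\,F(t)&\text{if }t\le1/h,\\ 1-(1-t)\,F\big(\max\{0,\,1-(h-1)t\}\big)&\text{if }t>1/h.\end{cases}$$

*Proof.* Every conflict contains some $y\in C$, and its marginals sum to at least $1$. If $y$ is removed, then $t_y<\theta$. One of the at most $h-1$ other members then has marginal above $(1-\theta)/(h-1)$, and it lies in $C_\theta$.

An outcome with $t\le1/h$ is never added, and it is kept exactly when $\theta\le t$. An outcome with $t>1/h$ is never removed, and it is added exactly when $\theta>\max\{0,1-(h-1)t\}$. ∎

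*Proof of Theorem 5(1).* Let $g:[0,1]\to[0,\infty]$ be convex and finite on $[0,1)$, with $g(0)=0$ and $g(1/2)=1/2$. Then $F(t)=g(t)/t$, extended continuously to $0$, is a distribution function on $[0,1/2]$. By Lemma 5, the forecaster errs with probability $g(t)$ if $t\le1/2$, and with probability $1-g(1-t)$ otherwise. By convexity the latter is at most $g(t)$. So outcome $y$ costs at most $g(t_y)$. We apply this to three functions $g$.

First, $g=c_2L$ gives $c(G)\le c_2$, and equality follows from Theorem 3(1).

Second, take weights $\beta^i$ and $g(t)=L((1-\beta)t)\big/\big(2\ln\frac2{1+\beta}\big)$. Inequality (2) holds for every $\beta\in(0,1)$, and it gives the stated bound on $\ell_G(n,b)$.

Third, for $b=0$, let $V$ be the piecewise linear function through $(0,0)$ and the points $(2^j,1+j/2)$ for $j\ge0$. It is increasing and concave, and $V(x)-V(x/2)=1/2$ for $x\ge1$. When $m$ experts have made no mistake, weight these equally and take $g(t)=V(m)-V((1-t)m)$. The losses telescope to at most
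$$V(n)-V(1)=\tfrac12(k-1+n/2^k).$$
This is the exact value of binary prediction with a perfect expert [BP19]. The adversary can force it by using only the two outcomes of one conflict. ∎

*Proof of Theorem 5(2).* Take $F(u)=\min\{1,\frac67\Lambda(u)\}$ on $[0,1/3]$. This is a distribution function, with an atom at $0$, because $\Lambda(1/3)>7/6$. We check that $C_\theta$ is a $\frac67$-response.

For $t\le1/3$, Lemma 5 gives the marginal $tF(t)\le\frac67L(t)$.

For $1/3<t<1$, put $u=\max\{0,1-2t\}$. If $F(u)=1$, the marginal is $t\le\frac67L(t)$. Otherwise we need
$$L(t)+(1-t)\Lambda(u)\ge7/6.$$
Write $x=1-t$. We have $\Lambda(u)\ge1+u/2\ge x+1/2$, and the tangent at $3/5$ gives $-\ln x\ge\ln\frac53+1-\frac53x$. So the left side is at least
$$\ln\tfrac53+1+x^2-\tfrac76x\ \ge\ \ln\tfrac53+1-\tfrac{49}{144}\ >\ 1.17\ >\ \tfrac76.\qquad∎$$

The last bound uses a standard near-unanimity vote.

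*Proof of Theorem 5(3).* Draw $h+1$ independent copies of $C$. By the pigeonhole principle, the outcomes lying in at least two of them form a cover. Its marginals are at most $\binom{h+1}2t_y^2$. Play this cover with probability $\lambda=1/(h^2+h+1)$, and play $C$ otherwise. The resulting marginals are at most
$$(1-\lambda)t_y+\lambda\binom{h+1}2t_y^2=(1-\lambda)\Big(t_y+\frac{t_y^2}2\Big)\le(1-\lambda)L(t_y).$$
Hence $1/c(G)\ge1/(1-\lambda)=1+1/(h^2+h)$. ∎
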